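# Model Privacy under Sequential Queries: Holding Every Attacker to the Passive Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier in dimension $d$ can be copied to error about $d/n$ from $n$ random queries, and to exponentially small error from $n$ sequential queries. We show that a defender can remove almost all of this advantage without knowing what benign users ask. For every $\eta>0$, we construct a defense that forces error of order $(d/n)^{1+\eta}$ on every sequential attacker, even one who knows the defense and has unlimited computing power. A user with IID queries from any distribution receives no wrong response, except with probability $2(d/n)^{cd}$, where $c>0$ depends only on $\eta$. Matching attacks show how far this can go. As $d$ and $n/d$ grow, a utility loss $U\le d/n$ permits privacy $(d/n)^{1+o(1)}$ if and only if $\ln(1/U)=o(d\ln(n/d))$. If benign queries are known to be Gaussian, the condition becomes $\ln(1/U)=o(d\ln^2(n/d))$, and the same defense attains it.

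## 1 Introduction

A model that answers queries can be copied by the people who query it. Linear classifiers are especially exposed, because a search for the decision boundary recovers their weights at an exponential rate (Lowd and Meek, 2005; Tramèr et al., 2016).

Wang, Yang and Ding (2025) introduced *model privacy* to compare defenses against such attacks. Their framework weighs the error forced on an attacker against the utility lost by benign users. For linear classifiers, their Theorem 7 gives a privacy level of order $1/n$ with no defense or with IID label noise. It gives order $U$ for a boundary shift with utility loss $U\gtrsim1/n$. These results assume that the attacker sends one IID batch, and the shift is calibrated to a known benign distribution. The authors leave optimal attacks and defenses for sequential queries open.

Several lines of work bear on this question. Kesarwani et al. (2018) monitor how much a client has learned, while Juuti et al. (2019) and Khilar (2026) compare queries with a model of benign traffic. Karchmer (2023) proves computational limits on such monitors. Ghazi, Manurangsi and Steinke (2027) show that IID queries steal any VC class from any accurate server at a polynomial rate, and they give a cryptographic defense for hashed parities.

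The closest tool for an unknown benign distribution is the stochastic sequential cover of Wu et al. (2022). Wu and Szpankowski (2026) reduced its log-size to $O(d\ln n+\ln(1/U))$ at failure probability $U$. Their subject is prediction, but a cover also gives a defense: answer correctly only while some member of the cover reproduces the answers. Counting transcripts then yields privacy $n^{-C}$, with $C$ inherited from the covering bound. This leaves open whether sequential queries give a polynomial advantage over IID queries.

We show that they need not. **First,** we construct a defense, *Luck Audit*, whose privacy exponent is arbitrarily close to the optimal value one. An IID user who learns unusually fast must often land far closer to the boundary than the earlier queries did. An attacker can learn fast, but cannot produce these near misses at the required frequency. **Second,** we construct attacks that determine the order of $\ln(1/U)$ at which exponent one is lost, for both unknown and Gaussian benign distributions.

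Section 2 formulates the problem. Section 3 presents the defense, Section 4 presents the attacks, and Section 5 concludes. All proofs are in the supplementary material after the references.

## 2 Formulation of Sequential Model Privacy

**Notations.** Throughout, $n\ge d\ge2$ and $k=d-1$. We write $|\cdot|$ for the Euclidean norm, $\angle$ for the angle between vectors, and $\Pi$ for $N(0,I_k)$. For $x\in\mathbb R^d$, the vector $x'\in\mathbb R^k$ omits the first coordinate. Let $\varepsilon_m=(d/m)\ln(em/d)$.

**Threat Model.** The defender holds $h_\beta(x)=\mathbf 1\{x^\top\beta\ge0\}$ with $\beta\in\mathbb R^d\setminus\{0\}$. A defense $M$ returns a label $Y_t$ that depends on $\beta$, the queries $X_1,\dots,X_t$, and private randomness. The response is *wrong* if $Y_t\neq h_\beta(X_t)$.

The attacker knows $M$, may randomize, and chooses each query after seeing the earlier responses. After $n$ queries it outputs a classifier $\hat h$. The loss is $\ell(h,\hat h)=\mu(h\ne\hat h)$. Unless stated otherwise, $\mu=N(0,I_d)$, so that $\ell(h_\beta,h_{\tilde\beta})=\angle(\beta,\tilde\beta)/\pi$.

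The next definition specializes those of Wang et al. to this setting.

**Definition 1 (Privacy Level and Utility Loss).** Let
$$\mathrm{PL}_n(M)=\inf_{\text{attacks}}\sup_\beta\mathbb E\,\ell(h_\beta,\hat h),\qquad u_n(M;\nu)=\sup_\beta\frac1n\sum_{t=1}^n\mathbb P\{Y_t\ne h_\beta(X_t)\}.$$
The infimum is over all sequential attacks. In $u_n$, the queries are IID from $\nu$.

**Definition 2 (Optimal Privacy).** Let $\mathrm{PL}^\mu_n(U)$ be the supremum of $\mathrm{PL}_n(M)$ over defenses with $u_n(M;\mu)\le U$. Let $\mathrm{PL}^{\rm all}_n(U)$ be the supremum over defenses with $u_n(M;\nu)\le U$ for every distribution $\nu$.

Clearly $\mathrm{PL}^{\rm all}_n\le\mathrm{PL}^\mu_n$. In $\mathrm{PL}^{\rm all}_n$, the distribution $\nu$ may depend on $\beta$. It may even be supported on exactly the points that a binary search would visit. The defender therefore cannot simply penalize queries near the boundary.

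## 3 Defending against an Unknown Sequential Attack

Luck Audit tracks two statistics. The *progress* $G_t$ measures how tightly the queries constrain $\beta$. The *luck* $D_t$ counts queries that fall about $K$ times closer to the boundary than the current resolution in their direction.

> **Algorithm 1.** Defense Mechanism "Luck Audit" ($M_{\rm LA}$)
>
> **Input:** the model $\beta$ and parameters $K,\Gamma,\Delta$.
>
> 1. If $\beta_1=0$, always answer correctly. Otherwise rescale $\beta$ by a positive factor to $(\pm\sqrt k,\theta)$. Set $H_0=I_k$ and $G_0=D_0=0$.
> 2. On query $X_t$, return $h_\beta(X_t)$. Let $a_t=X_t'/(X_t^\top\beta)$, or $a_t=0$ if $X_t^\top\beta=0$. Update
> $$q_t=a_t^\top H_{t-1}^{-1}a_t,\qquad H_t=H_{t-1}+a_ta_t^\top,$$
> $$G_t=G_{t-1}+\ln(1+q_t),\qquad D_t=D_{t-1}+\ln(1+q_t/K^2).$$
> 3. Audit once, at the first time $\tau$ with $G_\tau>\Gamma$. If $D_\tau>\Delta$, answer all later queries correctly.
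> 4. If $D_\tau\le\Delta$, draw $\tilde\theta$ from $\Pi$ conditioned on agreeing with all responses so far, and use it in place of $\theta$ from then on. If the conditioning event is null, keep $\theta$.

Note that $G_t=\ln\det H_t$. Each update takes $O(d^2)$ arithmetic operations, and the responses are always consistent with a single linear classifier.

**Theorem 1.** *For all $\eta,\delta\in(0,1)$ there is $c=c(\eta,\delta)>0$ such that the following hold for all $n\ge d\ge2$, with the parameters given in (5).*

*(i) For every $\beta$ and $\nu$, a user with IID queries from $\nu$ receives at least one wrong response with probability at most $2\exp\{-cd\ln(n/d)\}$.*

*(ii) For $\nu=N(0,I_d)$, this probability is at most $2\exp\{-cd\ln^2(n/d)\}$.*

*(iii) Let $\beta=(\sqrt k,\theta)$ with $\theta\sim\Pi$. Every estimate $\hat\theta$ produced by a sequential attack satisfies*
$$\mathbb P\big\{|\hat\theta-\theta|\le c\sqrt k\,(d/n)^{1+\eta}\big\}\le\delta .$$

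**Corollary 1.** *With $\delta=1/4$, there is $c'>0$ depending only on $\eta$ such that*
$$\mathrm{PL}_n(M_{\rm LA})\ge c'(d/n)^{1+\eta}.$$
*The same bound holds in the setting of Wang et al., where $\mu$ has density at least $c_0>0$ on $[0,1]^d$. There, $\delta$ depends on $d$, and $c'$ also depends on $d$ and $c_0$.*

Two estimates explain the theorem.

**1: Attackers cannot manufacture luck.** Up to the audit, every attacker has expected luck $O(\Gamma/K)$, with a constant free of $d$ (Lemma 2).

**2: Fast IID users cannot avoid luck.** For intuition, take $k=1$ and suppose that $\nu$ has mass $r^{1/\kappa}$ within distance $r$ of the boundary. This user learns at rate $n^{-\kappa}$. A new closest query beats the previous one by a factor $K$ with probability $K^{-1/\kappa}$, which far exceeds $1/K$ when $\kappa>1$ and $K$ is large. Lemma 3 proves a corresponding statement for all distributions and dimensions.

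**Remark 1 (Origin of the Tools).** Up to the identity term and a factor of two, $G_t$ is the volumetric barrier of Vaidya (1996), evaluated at the true parameter. The Frobenius estimate (2) is the strong self-concordance of the logarithmic barrier (Laddha, Lee and Vempala, 2020). Bounding a density through the divergence of a vector field is a standard device of Malliavin calculus (Nualart, 2006).

## 4 Attacking an Unknown Defense

We now bound what any defense can achieve. None of the three attacks uses knowledge of the defense.

**Theorem 2.** *There are absolute constants $C$ and $C_0\in\mathbb N$ such that the following hold with $b=C_0d$. In (ii) and (iii), $R\ge1$ is any integer with $2^{R+3}b\le n$.*

*(i) $\mathrm{PL}^\mu_n(U)\le C\varepsilon_n+4U$.*

*(ii) $\mathrm{PL}^{\rm all}_n(U)\le C2^{-R}\varepsilon_n+2nU(2e)^{bR}$.*

*(iii) $\mathrm{PL}^\mu_n(U)\le C2^{-R}\varepsilon_n+nU(n/d)^{2bR}$.*

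Part (i) is the known IID attack (compare Ghazi et al., 2027, Theorem 4.1), included for completeness. Parts (ii) and (iii) use $R$ rounds of localization, an idea from margin-based active learning (Balcan, Broder and Zhang, 2007). The rounds are arranged so that a benign user reproduces them with a probability that the defender cannot ignore.

**Corollary 2.** *Let $d\to\infty$, $n/d\to\infty$ and $0<U\le d/n$. Then*
$$\mathrm{PL}^{\rm all}_n(U)=(d/n)^{1+o(1)}\iff\ln(1/U)=o\big(d\ln(n/d)\big),$$
$$\mathrm{PL}^{\mu}_n(U)=(d/n)^{1+o(1)}\iff\ln(1/U)=o\big(d\ln^2(n/d)\big).$$

Restricting the guarantee to Gaussian users thus gains exactly one logarithmic factor in the affordable value of $\ln(1/U)$. Luck Audit covers both ranges without being told the benign distribution.

**Remark 2 (Role of the Query History).** Suppose a defense treats each query separately by one fixed rule, as IID label noise does. If its utility loss is at most $U$ for all $\nu$, point masses show that each query is mislabeled with probability at most $U$. The rounds in Section S4 then give $\mathrm{PL}_n\le nU+4^{-\lfloor n/b\rfloor}$.

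As in Wang et al., our defender also sees all the attacker's queries as one stream. This is necessary for the distribution-free guarantee. With two unlinked accounts of $n$ queries each, two IID batches and Lemma 4 give error $O(\varepsilon_n^2+nU)$ against every such defense.

## 5 Conclusions

For linear classifiers, the privacy exponent that Wang et al. obtained against IID attackers can be enforced, up to an arbitrarily small loss, against all sequential attackers. The defender needs no model of benign traffic beyond IID sampling. Corollary 2 identifies the utility budgets for which this is possible.

Two questions remain. The first is the exact tradeoff. For fixed $\delta$ and small $\eta$, our proof of Theorem 1(i) gives the exponent constant $\eta^{O(1/\eta)}$, while Theorem 2(ii) only forces it to be $O(\eta)$. Our constants are large, and we make no claim about practical sample sizes. The second question is whether a similar audit protects models that are nonlinear in their parameters.

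## Supplementary Material: Proofs

### S1 Luck under Sequential Queries

For a vector field $V$ on $\mathbb R^k$ with Jacobian $\mathrm JV$, let $\mathcal DV=\theta^\top V-\operatorname{div}V$. Under $\Pi$, integration by parts gives $\mathbb E\,\mathcal DV=0$ for bounded Lipschitz $V$. If $V$ is smooth and bounded with bounded derivatives, integrating by parts twice gives
$$\mathbb E(\mathcal DV)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\{(\mathrm JV)^2\}.\tag{1}$$

Let $f_1,\dots,f_m,f$ be nonconstant affine functions on $\mathbb R^k$, and let $x=\nabla f$. Let $\mathcal C$ be an open cell obtained by prescribing the strict signs of $f_1,\dots,f_m$. On $\mathcal C$, define the following functions of $\theta$:
$$a_i=\frac{\nabla f_i}{f_i},\quad H=I+\sum_ia_ia_i^\top,\quad G=\ln\det H,\quad\sigma=(x^\top H^{-1}x)^{1/2},\quad w=\frac f\sigma .$$

**Lemma 1.** *If $\Gamma\ge\sqrt k$ and $0<s\le1$, then*
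$$\Pi\{\theta\in\mathcal C:|w|\le s,\ G\le\Gamma\}\le24s\,\Pi(S),\qquad S=\{\theta\in\mathcal C:|w|\le1,\ G\le2\Gamma\}.$$

*Proof.* The claim is trivial for $s>1/2$, so assume $s\le1/2$.

*Step 1: derivatives.* Put
$$v=H^{-1}x/\sigma,\quad y=H^{1/2}v,\quad\bar a_i=H^{-1/2}a_i,\quad\alpha_i=\bar a_i^\top y,\quad A=\sum_i\alpha_i\bar a_i\bar a_i^\top .$$
Then $|y|=1$, $|v|\le1$ and $\sum_i\bar a_i\bar a_i^\top\preceq I$. Hence $|\bar a_i|\le1$, $\sum_i|\bar a_i|^2\le k$ and $\sum_i\alpha_i^2\le1$. Using $\alpha_i\alpha_j\le(\alpha_i^2+\alpha_j^2)/2$,
$$\|A\|_F^2=\sum_{i,j}\alpha_i\alpha_j(\bar a_i^\top\bar a_j)^2\le\sum_i\alpha_i^2\sum_j(\bar a_i^\top\bar a_j)^2\le1.\tag{2}$$

The derivative of $H$ in direction $z$ is $\partial_zH=-2\sum_i(a_i^\top z)a_ia_i^\top$. With $\bar z=H^{1/2}z$, it follows that
$$\partial_z(H^{-1}x)=2\sigma H^{-1/2}A\bar z,\qquad\partial_z\ln\sigma=y^\top A\bar z,$$
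and therefore
$$\partial_zv=H^{-1/2}(2I-yy^\top)A\bar z,\quad\partial_zw=(y-wAy)^\top\bar z,\quad\partial_zG=-2\sum_i|\bar a_i|^2\,\bar a_i^\top\bar z .$$
By (2),
$$\|H^{1/2}(\mathrm Jv)H^{-1/2}\|_F\le2,\qquad|H^{-1/2}\nabla w|\le1+|w|,\qquad v^\top\nabla w\ge1-|w|.$$
Cauchy–Schwarz also gives $|H^{-1/2}\nabla G|\le2(\sum_i|\bar a_i|^4)^{1/2}\le2\sqrt k$.

*Step 2: a vector field.* Choose a smooth $\rho:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$, vanishes on $[1,\infty)$, and has $|\rho'|\le3$. Define
$$V=\rho(|w|)\,\rho\big(G/(2\Gamma)\big)\,v$$
on $\mathcal C$, and $V=0$ elsewhere.

On $S$ we have $I\preceq H\preceq e^{2\Gamma}I$. Since $1/|a_i|$ is the distance to $\{f_i=0\}$, the set $S$ is closed and has positive distance from the boundary of $\mathcal C$. Thus $V$ is smooth on $\mathbb R^k$, has bounded derivatives, and is supported in $S$. The product rule and Step 1 give
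$$\|H^{1/2}(\mathrm JV)H^{-1/2}\|_F\le2+3\cdot2+\frac{3\cdot2\sqrt k}{2\Gamma}\le11 .$$
The trace of the square of a matrix is invariant under conjugation and is at most its squared Frobenius norm. Hence (1) yields $\mathbb E(\mathcal DV)^2\le122\,\Pi(S)$.

*Step 3: integration by parts.* Let $F$ be $w$ clipped to $[-s,s]$. The field $FV$ is bounded and Lipschitz, so
$$\mathbb E[V^\top\nabla F]=\mathbb E[F\,\mathcal DV]\le s\,\Pi(S)^{1/2}\{122\,\Pi(S)\}^{1/2}\le12s\,\Pi(S).$$
Where $|w|\le s$ we have $v^\top\nabla w\ge1/2$. In particular, $\{|w|=s\}$ is null. The integrand on the left is therefore nonnegative, and is at least $1/2$ almost everywhere on $\{|w|\le s,\ G\le\Gamma\}$. ∎

Now fix a deterministic attacker and let $\beta=(\sqrt k,\theta)$ with $\theta\sim\Pi$. Define $q_t,G_t,D_t$ for all $t\le n$ along the run in which every response is correct. This run agrees with the actual interaction up to time $\tau'=\min(\tau,n)$.

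**Lemma 2.** *If $K\ge1$ and $\Gamma\ge\sqrt k$, then $\mathbb ED_{\tau'}\le300\,\Gamma/K$.*

*Proof.* Fix a possible sequence of the first $t-1$ responses. It determines $X_1,\dots,X_t$. Up to a null set, the parameters that produce it form a cell $\mathcal C$ of the affine functions $\theta\mapsto X_i^\top\beta$, $i<t$. Queries with $X_i'=0$ have $a_i=0$ and can be ignored. Taking $f=X_t^\top\beta$ gives $q_t=w^{-2}$ and $G_{t-1}=G$ on $\mathcal C$.

The function $\psi(s)=\ln\{1+(Ks)^{-2}\}$ is decreasing and has integral $\pi/K$ over $(0,\infty)$. Applying Lemma 1 to its level sets,
$$\mathbb E[\psi(|w|);\ \mathcal C,\ |w|\le1,\ G\le\Gamma]\le\frac{24\pi}K\,\Pi(S).$$
On $\{|w|>1\}$ we have $\psi(|w|)\le q_t/K^2$. Adding the two parts and summing over cells,
$$\mathbb E[\ln(1+q_t/K^2);\ G_{t-1}\le\Gamma]\le\frac{24\pi}K\,\mathbb E[\min(1,q_t);\ G_{t-1}\le2\Gamma].$$
The left sides sum over $t\le n$ to $\mathbb ED_{\tau'}$. On the right, bound the last nonzero term by one and the others by $\ln(1+q_t)/\ln2$. Their sum is at most $1+2\Gamma/\ln2\le3.9\,\Gamma$ on every run, and $24\pi\cdot3.9<300$. ∎

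### S2 Luck under IID Queries

**Lemma 3.** *Let $a_1,a_2,\dots$ be IID in $\mathbb R^k$ with any law. Let $K\ge2$ and $L>0$, and let $B\ge2$ be an integer. With probability at least $1-2e^{-L}$, for all $t\le n$,*
$$G_t\le2k\ln K\left\{\frac{\ln(n/k)}{\ln B}+4\right\}+13B(\ln K)(D_t+L).$$

*Proof.* Cover $\{1,\dots,n\}$ by consecutive blocks of lengths $k,kB,\dots,kB^J$, where $J=\lceil\ln(n/k)/\ln B\rceil$. Let $s(i)$ be the last time before the block containing $i$. Put
$$\bar q_i=a_i^\top H_{s(i)}^{-1}a_i,\qquad\phi(q)=\min(1,q/K^2).$$

*Step 1: a deterministic bound.* In a block that starts after time $s$, let $N_i=H_i+(K^2-1)H_s$. Then $N_s=K^2H_s$, and $N_i$ dominates both $H_i$ and $K^2H_s$. For $t$ in this block,
$$G_t-G_s\le\ln\det N_t-G_s=2k\ln K+\sum_{i=s+1}^t\ln(1+a_i^\top N_{i-1}^{-1}a_i).$$
If $\bar q_i\le K^2$, the $i$th term is at most $\phi(\bar q_i)$. Otherwise $\phi(\bar q_i)=1$, and the term is at most
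$$\ln(1+q_i)\le2\ln K+\ln(1+q_i/K^2).\tag{3}$$
Summing over blocks and using $2\ln K\ge1$,
$$G_t\le2\ln K\Big\{k(J+1)+\sum_{i\le t}\phi(\bar q_i)\Big\}+D_t.\tag{4}$$

*Step 2: comparing each block with the previous one.* Let $m_t$ be the mean of $\phi(a^\top H_t^{-1}a)$ over an independent copy $a$ of $a_1$. Then $m_t\le1$, and $m_t$ is nonincreasing in $t$. Given the past, $\phi(q_i)$ has mean $m_{i-1}$ and $\phi(\bar q_i)$ has mean $m_{s(i)}$. Each block is $B$ times as long as its predecessor, so monotonicity gives
$$\sum_{i\le t}m_{s(i)}\le k+B\sum_{i\le t}m_{i-1}.$$

A variable $Z\in[0,1]$ with mean $m$ satisfies $\mathbb Ee^{m/2-Z}\le1$ and $\mathbb Ee^{Z-2m}\le1$. By Ville's inequality, a nonnegative supermartingale starting at one ever exceeds $e^L$ with probability at most $e^{-L}$. Hence, with probability at least $1-2e^{-L}$, for all $t\le n$,
$$\sum_{i\le t}m_{i-1}\le2\sum_{i\le t}\phi(q_i)+2L,\qquad\sum_{i\le t}\phi(\bar q_i)\le2\sum_{i\le t}m_{s(i)}+L.$$
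Since $\sum_{i\le t}\phi(q_i)\le D_t/\ln2$, these inequalities give $\sum_{i\le t}\phi(\bar q_i)\le2k+6BD_t+5BL$. Substituting in (4) proves the lemma. ∎

### S3 Proofs of Theorem 1 and Corollary 1

Let $\lambda=\ln(n/k)$. For an integer $B\ge2$, set
$$K=B^{1+\eta/4},\quad\xi=\frac{900}{\delta K},\quad\Gamma=k\{(2+\eta)\lambda+16\ln K\},\quad\Delta=\xi\Gamma.\tag{5}$$
The quantity $\zeta=26\,\xi B\ln K$ tends to zero as $B\to\infty$. Fix $B=B(\eta,\delta)$ with $\zeta\le\eta/24$. Then $\xi\le\zeta$, $\Gamma\ge\sqrt k$, and
$$(1-\zeta)\Gamma\ge k\{(2+7\eta/8)\lambda+8\ln K\},\qquad\Gamma+\Delta\le k\{(2+2\eta)\lambda+17\ln K\}.\tag{6}$$
A wrong response requires a time $t\le n$ with $G_t>\Gamma$ and $D_t\le\Delta$.

**Proof of Theorem 1(i).** The vectors $a_t$ are IID. Apply Lemma 3 with $L=\Delta$. On its event, $D_t\le\Delta$ implies
$$G_t\le k\{(2+\eta/2)\lambda+8\ln K\}+\zeta\Gamma\le\Gamma .$$
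A wrong response thus has probability at most $2e^{-\Delta}$. Finally, $\Delta\ge2\xi k\lambda\ge\xi d\ln(n/d)$. ∎

**Proof of Theorem 1(ii).** For bounded $\lambda$, the claim follows from (i) after decreasing $c$. We may therefore assume that
$$N:=\frac{\eta k\lambda}{8\ln K}\ge ek,\qquad\ln(6+4\lambda^2)\le\frac{\eta\lambda}8.$$
Write $z_t=X_t^\top\beta/|\beta|$ and $W_t=|X_t|^2-z_t^2$. These are independent, with laws $N(0,1)$ and $\chi^2_k$. Since $|\beta|^2\ge k$, we have $|a_t|^2\le W_t/(kz_t^2)+1/k$.

Let $r=e^{-(1+\eta/4)\lambda}$. Call a query *near* if $|z_t|\le r$, and *far* otherwise. A query is near with probability at most $r$, and $nr=ke^{-\eta\lambda/4}$. By the Chernoff bound, there are at most $N$ near queries except with probability $(enr/N)^N\le e^{-\eta\lambda N/4}$.

For a far query put $y_t=r^2/z_t^2\le1$, and for a near query put $y_t=0$. Then $\mathbb Ey_t\le r$, and
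$$\mathbb E\big[e^{y_tW_t/(4k)}\mid z_t\big]=\{1-y_t/(2k)\}^{-k/2}\le e^{y_t/2}\le1+y_t .$$
Except with probability $e^{-k\lambda^2}$, we therefore have $\sum_ty_tW_t/(4k)\le nr+k\lambda^2\le k(1+\lambda^2)$. In that case $H_{\rm far}=I+\sum_{\rm far}a_ta_t^\top$ satisfies
$$\ln\det H_{\rm far}\le k\ln\frac{\operatorname{tr}H_{\rm far}}k\le k\ln\frac{6+4\lambda^2}{r^2}\le k(2+5\eta/8)\lambda .$$

Add the near terms up to time $t$ to $H_{\rm far}$ in chronological order. The matrix receiving $a_ia_i^\top$ dominates $H_{i-1}$, and the final matrix dominates $H_t$. By (3),
$$G_t\le\ln\det H_{\rm far}+2N\ln K+D_t\le k(2+7\eta/8)\lambda+D_t.$$
By (6), $D_t\le\Delta$ now implies $G_t\le\Gamma$. The two exceptional probabilities sum to at most $2\exp\{-cd\ln^2(n/d)\}$. ∎

**Proof of Theorem 1(iii).** By conditioning on its randomness, we may assume that the attacker is deterministic. Let
$$\mathcal G=\{\theta:|\theta|^2\le3k/\delta,\ D_{\tau'}\le\Delta\}.$$
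Markov's inequality and Lemma 2 give $\Pi(\mathcal G)\ge1-2\delta/3$. On $\mathcal G$, inequality (3) gives $G_{\tau'}\le\Gamma+\Delta+2\ln K$.

*Step 1: the cell at time $\tau'$ is large.* Fix $\theta\in\mathcal G$ outside the finitely many hyperplanes that the attacker can query. Let $\mathcal C_\theta$ be the set of parameters that agree with the first $\tau'$ responses. It contains $\theta+P$, where
$$P=\{z:|a_i^\top z|<1\text{ for all }i\le\tau'\}.$$
Since $P$ is symmetric, $\Pi(\theta+P)\ge e^{-|\theta|^2/2}\Pi(P)$. Let $Z\sim N(0,H_{\tau'}^{-1})$. Comparing densities and using $H_{\tau'}\succeq I$ gives $\Pi(P)\ge e^{-G_{\tau'}/2}\,\mathbb P(Z\in P)$.

Šidák's (1967) inequality states that a centered Gaussian vector satisfies $\mathbb P(Z\in P)\ge\prod_i\mathbb P(|a_i^\top Z|<1)$. The variances $l_i=a_i^\top H_{\tau'}^{-1}a_i$ are at most one and sum to at most $k$. Each factor is at least $\max(1-l_i,0.68)\ge e^{-2l_i}$. Therefore
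$$\Pi(\mathcal C_\theta)\ge p:=K^{-1}\exp\Big\{-\frac{3k}{2\delta}-2k-\frac{\Gamma+\Delta}2\Big\}.$$

*Step 2: the later responses do not help.* For $y\in\{0,1\}^n$, let $\mathcal C(y)$ be the set of parameters whose correct responses to this attacker are $y$. These sets partition $\mathbb R^k$. For $\theta\in\mathcal G$, the actual responses are distributed as the correct responses of a parameter drawn from $\Pi(\cdot\mid\mathcal C_\theta)$. This also holds when $\tau'=n$. Hence
$$\mathbb P(Y_1,\dots,Y_n=y\mid\theta)\le\Pi(\mathcal C(y))/p.$$
The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so every ball of radius $r\sqrt k$ has $\Pi$-mass at most $(\sqrt e\,r)^k$. The estimate is a function of $y$. Summing over $y$,
$$\mathbb P\{\theta\in\mathcal G,\ |\hat\theta-\theta|\le r\sqrt k\}\le(\sqrt e\,r)^k/p.$$
This is at most $\delta/3$ for $r=\delta p^{1/k}/(3\sqrt e)$. By (6) and $k\ge d/2$, this $r$ is at least $c(d/n)^{1+\eta}$. ∎

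We next record an elementary fact. If $u$ is a unit vector and $y,\tilde y\perp u$, then
$$\frac{|y-\tilde y|}{|u+y|\,|u+\tilde y|}\le\angle(u+y,u+\tilde y)\le|y-\tilde y|.\tag{7}$$
For the left inequality, compute in two ways the area of the triangle with vertices $0$, $u+y$ and $u+\tilde y$, whose height from the origin is at least one. The right inequality holds because radial projection onto the unit sphere does not lengthen curves outside the unit ball.

**Proof of Corollary 1.** Write $h_\theta$ for the classifier with $\beta=(\sqrt k,\theta)$. Suppose that $\Theta$ is compact, $\Pi(\Theta)\ge2\delta$, and $\ell(h_\theta,h_{\tilde\theta})\ge\kappa|\theta-\tilde\theta|/\sqrt k$ on $\Theta$. Given $\hat h$, let $\hat\theta$ minimize $\ell(h_{\hat\theta},\hat h)$ over $\Theta$. For $\theta\in\Theta$, the triangle inequality gives $\ell(h_\theta,\hat h)\ge\kappa|\theta-\hat\theta|/(2\sqrt k)$. By Theorem 1(iii), the risk averaged over $\Pi$ is at least $\delta\kappa c(d/n)^{1+\eta}/2$.

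For Gaussian $\mu$, take $\Theta=\{|\theta|^2\le2k\}$. Then $\Pi(\Theta)\ge1/2$, and (7) gives $\kappa=1/(3\pi)$.

For the cube, take $\Theta=[-1/\sqrt k,0]^k$ and $\delta=\Pi(\Theta)/2$. The decision boundary is the graph $x_1=-\theta^\top x'/\sqrt k$, which stays inside the cube. Thus
$$\ell(h_\theta,h_{\tilde\theta})\ge\frac{c_0}{\sqrt k}\int_{[0,1]^k}|(\theta-\tilde\theta)^\top x'|\,dx'\ge\frac{c_0\|\theta-\tilde\theta\|_\infty}{4\sqrt k},$$
and we may take $\kappa=c_0/(4\sqrt k)$. ∎

### S4 Proofs of Theorem 2 and Corollary 2

Let $\mu_m$ be the empirical measure of $m\ge d$ IID draws from $\mu$. We use the relative deviation bound of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\mathcal S$, it implies that, with probability at least $1-\alpha$, every member $E$ satisfies
$$\mu(E)\le2\mu_m(E)+\frac4m\ln\frac{4\mathcal S(2m)}\alpha.$$
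The disagreement sets of two linear classifiers have $\mathcal S(2m)\le(2em/d)^{2d}$. Integrating over $\alpha$ gives an absolute constant $C_1$ with
$$\mathbb E\sup_{\beta,\tilde\beta}\{\mu(h_\beta\ne h_{\tilde\beta})-2\mu_m(h_\beta\ne h_{\tilde\beta})\}\le C_1\varepsilon_m.\tag{8}$$

Define the *mesh* of a finite set of points as the supremum of the angle between two parameters that label it identically. By (8), a set of $m$ Gaussian points has expected mesh at most $\pi C_1\varepsilon_m$. Choose $C_0$ so that $\pi C_1\varepsilon_b\le1/16$.

**Lemma 4.** *Let $u$ be a unit vector and $\varphi>0$. Put $s=\min(1,2\varphi)$ and $Z=I-(1-s)uu^\top$. Suppose $x_1,\dots,x_m$ have mesh $\omega$. If $\beta$ and $\tilde\beta$ lie within angle $\varphi$ of $u$ and label $Zx_1,\dots,Zx_m$ identically, then $\angle(\beta,\tilde\beta)\le4\varphi\omega$.*

*Proof.* If $\varphi\ge1/2$, then $Z=I$ and the angle is at most $\omega$. Otherwise $\tan\varphi\le s$. After rescaling, $\beta=u+sy$ and $\tilde\beta=u+s\tilde y$, where $y,\tilde y\perp u$ have norm at most one. The vectors $Z\beta=s(u+y)$ and $Z\tilde\beta=s(u+\tilde y)$ label the $x_j$ identically. Applying (7) twice gives $|y-\tilde y|\le2\omega$ and then $\angle(\beta,\tilde\beta)\le2s\omega$. ∎

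A *round* starts from an estimate $u$ and an angle bound $\varphi$. It queries the points $Zx_j$ and selects, by a fixed rule, a consistent unit vector within angle $\varphi$ of $u$. If there is none, it keeps $u$. When the responses are correct, Lemma 4 multiplies the angle bound by $4\omega$. The first round starts from a fixed $u$ and $\varphi=\pi$.

**Proof of Theorem 2(i).** Send IID queries from $\mu$, and output a linear classifier $\hat h$ with the fewest disagreements with the responses. Then $\mu_n(\hat h\ne h_\beta)$ is at most twice the fraction of wrong responses. Now apply (8). ∎

**Proof of Theorem 2(ii).** Fix a set of $b$ points with mesh at most $1/16$. With correct responses, $R$ rounds on this set give the angle bound $\pi4^{-R}$. Call their queries $z_{r,j}(\beta)$, and let $Z(\beta)$ be the matrix for the next round. Run that final round on $m=\lfloor n/2^{R+2}\rfloor\ge2b$ fresh Gaussian points. The resulting risk is at most $4\pi C_14^{-R}\varepsilon_m\le C2^{-R}\varepsilon_n$.

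*A benign user.* Draw an index that equals $(r,j)$ with probability $2^{-r}/b$, for $r\le R$ and $j\le b$, and equals $*$ with probability $2^{-R}$. Send $z_{r,j}(\beta)$ in the first case, and $Z(\beta)X$ with a fresh $X\sim\mu$ in the second. This defines a distribution $\nu_\beta$.

Let $E$ be the following event for $n$ IID indices: every pair occurs, first occurrences are in nondecreasing order of $r$ with $*$ last, and $*$ occurs at least $m$ times.

In an infinite IID sequence, a given order of first occurrences has probability equal to the product, over indices, of the index's weight divided by the weight still unseen. In an admissible order, the unseen weight during round $r$ lies between $2^{-r}$ and $2^{1-r}$. The $(b!)^R$ admissible orders therefore have total probability at least
$$\{b!/(2b)^b\}^R\ge(2e)^{-bR}.$$
Given such an order, the waiting time for each new pair in round $r$ is geometric with mean at most $2^r$. The expected time to see all pairs and then $m$ copies of $*$ is at most $(2b+m)2^R\le n/2$. Markov's inequality gives $\mathbb P(E)\ge(2e)^{-bR}/2$.

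*The attack.* The attacker draws the indices conditioned on $E$, which requires no knowledge of $\beta$. It computes each query from the first responses to the earlier rounds, and $E$ ensures that those responses are available in time.

Couple this attack with the user $\nu_\beta$ conditioned on $E$, using the same randomness for the defense. The two send identical queries up to and including the first wrong response. Without conditioning, the user receives a wrong response with probability at most $nU$. The attacker therefore does so with probability at most $nU/\mathbb P(E)$. Since the loss is at most one, adding this probability to the risk above proves (ii). ∎

**Proof of Theorem 2(iii).** Run one round on $\lceil n/2\rceil$ Gaussian points, followed by $R$ rounds on $b$ fresh Gaussian points each. Fill the remaining positions with draws from $\mu$. After a round with mesh $\omega$, replace $\varphi$ by $\max\{4\varphi\omega,(d/n)^2\}$.

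In each of the last $R$ rounds, $\omega$ is independent of the past and $4\,\mathbb E\omega\le1/4$. With correct responses, the risk is therefore $O(4^{-R}\varepsilon_n+(d/n)^2)$. Since $2^R\le n/d$, this is at most $C2^{-R}\varepsilon_n$.

Given the past, each of these $bR$ queries has law $N(0,Z^2)$, whose density with respect to $\mu$ is at most $1/s\le(n/d)^2$. All other queries have law $\mu$. The whole interaction thus has density at most $(n/d)^{2bR}$ with respect to that of a benign user. A wrong response has probability at most $nU(n/d)^{2bR}$, which proves (iii). ∎

**Proof of Corollary 2.** Let $j=1$ for $\mathrm{PL}^{\rm all}_n$ and $j=2$ for $\mathrm{PL}^\mu_n$.

Suppose $\ln(1/U)=o(d\ln^j(n/d))$. For each fixed $\eta$, Theorem 1 shows that Luck Audit eventually meets the utility constraint. Corollary 1 then gives the lower bound $(d/n)^{1+o(1)}$. Theorem 2(i) and $U\le d/n$ give the matching upper bound.

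Otherwise, $\ln(1/U)\ge ad\ln^j(n/d)$ along a subsequence, for some $a>0$. Take $R=\lfloor\gamma\log_2(n/d)\rfloor$ with $\gamma\in(0,1/2)$, which is eventually admissible in Theorem 2. If $\gamma$ is small enough in terms of $a$, the last term in the relevant part of Theorem 2 is at most $2n\sqrt U$. Eventually,
$$2n\sqrt U\le2n(d/n)^{ad/2}\le(d/n)^2,$$
because $d\to\infty$ and $n/d\to\infty$. Along this subsequence, the optimal privacy is at most $(d/n)^{1+\gamma-o(1)}$. ∎
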